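\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfn}{{\bf n}}
\newcommand{\bfX}{{\bf X}}
\newcommand{\Pn}{\PP_{\bfn}}
\newcommand{\En}{\EE_{\bfn}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\PKr}{{\rm PK}^{(r)}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{A Uniform Prediction Rule for a Generalised Poisson-Kingman Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Griffiths, Maller \& Shemehsavar (2024) expressed the predictive distribution of a normalised negative binomial process through integrals that depend on all the observed frequencies. We determine exactly when these integrals can be replaced by a Pitman-Yor urn with an error that vanishes uniformly over all samples. With no regularity assumed, this is possible if and only if the L\'evy measure is obtained from an $\alpha$-stable one by deleting mass at most $1$. For shape parameter $r$ and sample size $n$, the total variation error is then at most $(1+o(1))\sqrt{\alpha r\log n/(2n)}$, and the error in the probability of a new species is $O(\log^2n/n)$. Both rates, and the constant in the first, are best possible. A monotonicity condition reduces the error to $\alpha r/n$. For the trimmed stable model $\PD_\alpha^{(r)}$ we find the correction to the urn exactly, and deduce an explicit rule whose error is almost surely exponentially small.

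\medskip\noindent{\small{\bf Keywords:} negative binomial process, Poisson-Kingman distribution, Pitman-Yor process, prediction rule, species sampling.}
\end{abstract}

\section{Introduction}\label{intro}

\cite{GMS} found the posterior and predictive distributions for the class $\PKr(\rho)$ of random probabilities obtained by normalising a negative binomial point process. They used the latent variable method developed by \cite{JLP} for random measures with independent increments; \cite{BACG} apply that method to independently marked point processes. The main result of \cite{GMS} gives each predictive weight in terms of integrals, whose integrands have one factor for each species in the sample. The formula is exact, but it does not show how large the weights are, or how they depend on the data and on the L\'evy measure $\rho$.

For Gibbs-type priors such questions have been studied by comparison with the Pitman-Yor urn. The closest work to ours is that of \cite{AFNT} and \cite{AF}. For stable Poisson-Kingman priors with a smooth tilting function, the latter paper expands the probability of a new species, after $k$ species have been seen in $n$ observations, as $\alpha k/n$ plus a term of order $1/n$. The remainder is controlled almost surely along a sample drawn from the prior. Limits of prediction rules for i.i.d.\ data from a fixed distribution arise in work on posterior consistency; see \cite{JLL}, \cite{DLP} and \cite{ZH}. These are results about typical samples. Moreover, the $\PKr(\rho)$ models are in general not of Gibbs type, and their underlying increments are dependent.

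Here we evaluate the prediction rule of \cite{GMS} in closed form, up to a sharp error bound that holds for \emph{every} sample, and we find the exact class of L\'evy measures for which this Pitman-Yor form is valid. Such bounds remain available when the model is misspecified, and at every state that a Gibbs sampler may visit. Section~\ref{post} gives an inequality for the posterior distribution. Section~\ref{pred} contains the main theorem and the optimality of its bounds. Section~\ref{urn} gives an exact urn formula for $\PD_\alpha^{(r)}$, the principal example in \cite{GMS}. Proofs are in the Appendix.

\subsection{The setup}

Fix $r>0$, a nonatomic distribution $G_0$ on $\mathbb R$, and a measure $\rho$ on $(0,\infty)$ with
\begin{equation}\label{cond}
\rho(0,\infty)=\infty,\qquad \int(1\wedge s)\,\rho(\rmd s)<\infty .
\end{equation}
We do not assume that $\rho$ has a density. Write $\Gamma_a$ for a gamma variable with shape $a$ and rate $1$. Given $\Gamma_r$, let $(J_i)$ be the points of a Poisson process with intensity $\Gamma_r\rho$. Unconditionally they form the negative binomial process of \cite{Gregoire}. Take $(\xi_i)$ i.i.d.\ from $G_0$, independent of $(J_i)$, and put
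\begin{equation}\label{G}
G=\frac1T\sum_iJ_i\delta_{\xi_i},\qquad T=\sum_iJ_i .
\end{equation}
The law of the ranked weights of $G$ is denoted by $\PKr(\rho)$.

Given $G$, let $X_1,X_2,\ldots$ be i.i.d.\ from $G$. The sample $\bfX=(X_1,\ldots,X_n)$ has distinct values $Y_1,\ldots,Y_k$ with multiplicities $\bfn=(n_1,\ldots,n_k)$. Throughout, $m=\max_in_i$.

\subsection{The L\'evy measures: the class $\calS_\alpha$}

For $0<\alpha<1$ let
\[
\rho_\alpha(\rmd s)=\frac{\alpha s^{-\alpha-1}}{\Gamma(1-\alpha)}\rmd s,\qquad
\rho_G(\rmd s)=e^{-s}\rho_\alpha(\rmd s),\qquad
\rho_R(\rmd s)=\alpha s^{-\alpha-1}\one_{\{s\le1\}}\rmd s,
\]
and set
\[
\theta=\alpha r .
\]
Then $\PKr(\rho_\alpha)=\PD(\alpha,0)$, and $\PKr(\rho_G)$ is the Pitman-Yor law $\PD(\alpha,\theta)$ \citep[Prop.~21]{PY}. The law $\PKr(\rho_R)$ is the distribution $\PD_\alpha^{(r)}$ of \cite{IM16}. For integer $r$ it arises by removing the $r$ largest jumps of a stable subordinator.

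\begin{definition}
A L\'evy measure $\rho$ belongs to $\calS_\alpha$ if
\begin{equation}\label{S}
\rho=\zeta\rho_\alpha-\nu
\end{equation}
for a constant $\zeta>0$ and a nonnegative measure $\nu$ with total mass $|\nu|\le1$.
\end{definition}

The deleted mass is $0$ for $\rho_\alpha$. It is exactly $1$ for $\rho_G$, with $\zeta=1$, and for $\rho_R$, with $\zeta=\Gamma(1-\alpha)$. In general the density of a member of $\calS_\alpha$ is merely measurable, and it may vanish on intervals accumulating at $0$.

\section{Posterior Distributions for $\PKr(\rho)$}\label{post}

We first recall the formulae of \cite{GMS}. For $v>0$ and $j\ge1$ define
\[
\psi(v)=1+\int(1-e^{-vs})\rho(\rmd s),\qquad \pi_j(v)=\int s^je^{-vs}\rho(\rmd s),
\]
and, with $r^{[k]}=\Gamma(r+k)/\Gamma(r)$,
\begin{equation}\label{g}
g_r(v,\bfn)=\frac{r^{[k]}v^{n-1}}{\Gamma(n)\psi(v)^{r+k}}\prod_{i=1}^k\pi_{n_i}(v),
\qquad p(\bfn)=\int_0^\infty g_r(v,\bfn)\,\rmd v .
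\end{equation}
The function $p$ is the exchangeable partition probability function. Let $V=\Gamma_n/T$, with $\Gamma_n$ independent of everything else, and let $\tilde J_i$ be the point attached to $Y_i$. Write $\Pn$ and $\En$ for probability and expectation given $\bfX$. Under $\Pn$, the variable $V$ has density $g_r(v,\bfn)/p(\bfn)$. Given also $V=v$, the $\tilde J_i$ are independent with laws $s^{n_i}e^{-vs}\rho(\rmd s)/\pi_{n_i}(v)$. A short derivation under \eqref{cond} opens the Appendix.

Put
\[
\gamma_i=V\tilde J_i,\qquad a_i=n_i-\alpha,\qquad 1\le i\le k .
\]
Let $\PP^0$, with expectation $\EE^0$, be the law under which the $\gamma_i$ are independent and distributed as $\Gamma_{a_i}$. This is their posterior law when $\rho$ is stable. Our error bounds come from the following comparison.

\begin{theorem}\label{dom}
Let $\rho\in\calS_\alpha$. Then $\psi(v)\ge\zeta v^\alpha$ for all $v>0$. There is a constant $C_1\ge e$, depending only on $\alpha$ and $r$, such that for every sample and every measurable $F\ge0$,
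\begin{equation}\label{dom0}
\En\bigg[\Big(\frac{\psi(V)}{\zeta V^\alpha}\Big)^{k/2}F(\gamma_1,\ldots,\gamma_k)\bigg]
\le C_1m^\theta\,\EE^0F(\gamma_1,\ldots,\gamma_k).
\end{equation}
\end{theorem}

\begin{remark}
In particular, the posterior density of $(\gamma_1,\ldots,\gamma_k)$ with respect to $\PP^0$ is at most $C_1m^\theta$. This bound depends neither on the dimension $k$ nor on the deleted measure $\nu$.
\end{remark}

\section{Prediction Rules}\label{pred}

Theorem 3.1 of \cite{GMS} gives the predictive distribution as
\begin{equation}\label{rule}
\Pi_\bfX:=\PP(X_{n+1}\in\cdot\mid\bfX)=w_0G_0+\sum_{i=1}^kw_i\delta_{Y_i},
\end{equation}
where
\begin{equation}\label{weights}
w_0=\frac{r+k}{n}\,\En\frac{V\pi_1(V)}{\psi(V)},\qquad
w_i=\frac1n\,\En\frac{V\pi_{n_i+1}(V)}{\pi_{n_i}(V)}=\frac{\En\gamma_i}{n}.
\end{equation}
(The weights printed there add to $p(\bfn)$, by Proposition 3.1 of that paper. We have divided by this total.) For $0\le\alpha\le1$ we compare \eqref{rule} with the urn
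\begin{equation}\label{U}
U_\bfX=\frac{\alpha k}{n}G_0+\sum_{i=1}^k\frac{n_i-\alpha}{n}\delta_{Y_i}.
\end{equation}
With $\|\mu\|=\sup_A|\mu(A)|$, define
\[
\Delta_n=\max_\bfn\|\Pi_\bfX-U_\bfX\|,\qquad
\Delta_n^{\rm new}=\max_\bfn\Big|w_0-\frac{\alpha k}{n}\Big|,
\]
where the maxima are over all $k$ and all multiplicities adding to $n$. The next theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $r>0$, let $\rho$ satisfy \eqref{cond}, and let $0\le\alpha\le1$. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\lim_{n\to\infty}\Delta_n=0$;
\item $\liminf_{n\to\infty}\Delta_n^{\rm new}=0$;
\item $0<\alpha<1$ and $\rho\in\calS_\alpha$.
\end{enumerate}
When they hold, there is a constant $C$, depending only on $\alpha$ and $r$, such that for every $n\ge1$ and every sample,
\begin{equation}\label{new}
-\frac{C\log(2k)\log(2m)}{n}\le w_0-\frac{\alpha k}{n}\le\frac\theta n
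\end{equation}
and
\begin{equation}\label{tv}
\|\Pi_\bfX-U_\bfX\|\le\sqrt{\frac{\theta\log m+C}{2n}}+\frac{C\log(2k)\log(2m)}{n}.
\end{equation}
If in addition $\rmd\rho/\rmd\rho_\alpha$ is nonincreasing, then
\begin{equation}\label{mono}
\|\Pi_\bfX-U_\bfX\|=w_0-\frac{\alpha k}{n}\le\frac\theta n .
\end{equation}
\end{theorem}

\begin{remark}
(i) For fixed $\theta'>-\alpha$, the $\PD(\alpha,\theta')$ rule is within $|\theta'|/(n+\theta')$ of \eqref{U}. So the equivalence is unchanged if \eqref{U} is replaced by any Pitman-Yor rule with discount $\alpha$. If $\rho\notin\calS_\alpha$, then for all large $n$ some sample makes the error in $w_0$ exceed a fixed positive constant.

(ii) The criterion is not determined by the behaviour of $\rho$ near $0$. For example, the restriction of $\rho_\alpha$ to $(0,x]$ lies in $\calS_\alpha$ if and only if $\Gamma(1-\alpha)x^\alpha\ge1$. Similarly $\beta\rho_G$ and $\beta\rho_R$ lie in $\calS_\alpha$ if and only if $\beta\le1$. Thus $\PD(\alpha,\theta)$ and $\PD_\alpha^{(r)}$ both sit exactly on the threshold.

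(iii) The urn \eqref{U} is at distance $\alpha k/n$ from the empirical distribution. For $\rho\in\calS_\alpha$, the predictive and empirical distributions therefore merge in total variation along every data sequence with $k/n\to0$.
\end{remark}

The constant in \eqref{mono} cannot be lowered, since for $\rho_G$ and $k=1$ the left side equals $\theta(n-\alpha)/(n(n+\theta))$. The other two bounds are also optimal.

\begin{theorem}\label{sharp}
Let $0<\alpha<1$ and $r>0$.
\begin{enumerate}[\rm(i)]
\item Every $\rho\in\calS_\alpha$ satisfies
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{\log n}}\;\Delta_n\le\sqrt{\frac\theta2},
\]
and equality holds for some $\rho\in\calS_\alpha$.
\item The quantity $\limsup_{n\to\infty}n\Delta_n^{\rm new}/\log^2n$ is finite for every $\rho\in\calS_\alpha$, and positive for some $\rho\in\calS_\alpha$.
\end{enumerate}
\end{theorem}

\section{An Urn Scheme for $\PD_\alpha^{(r)}$}\label{urn}

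The bound \eqref{mono} applies to $\rho_R$, and in this case the term of order $1/n$ can be identified. \cite{IM18} describe $\PD_\alpha^{(r)}$, for integer $r$, by a change of measure from $\PD(\alpha,0)$. The next theorem relates the two prediction rules, for every $r>0$. Let $\xi_{\max}$ be the location of the largest atom of $G$.

\begin{theorem}\label{trim}
Let $\rho=\rho_R$. For every sample,
\begin{equation}\label{exact}
\Pi_\bfX=\frac1n\Big((\theta+k\alpha)G_0+\sum_{i=1}^k(n_i-\alpha)\delta_{Y_i}
-\theta\,\PP(\xi_{\max}\in\cdot\mid\bfX)\Big).
\end{equation}
Label the species so that $n_1\ge n_2\ge\cdots$, with $n_2=0$ if $k=1$, and put
\begin{equation}\label{Uhat}
\widehat U_\bfX=\frac{\theta+k\alpha}{n}G_0+\frac{n_1-\alpha-\theta}{n}\delta_{Y_1}
+\sum_{i=2}^k\frac{n_i-\alpha}{n}\delta_{Y_i}.
\end{equation}
Then, with $C$ depending only on $\alpha$ and $r$,
\begin{equation}\label{expo}
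\|\Pi_\bfX-\widehat U_\bfX\|\le\frac{Ck\,n_1^\theta}{n}\exp\Big(-\frac{(n_1-n_2)^2}{4n_1}\Big).
\end{equation}
\end{theorem}

Once $n_1\ge\alpha+\theta$, formula \eqref{Uhat} is a Chinese restaurant rule. It uses the $\PD(\alpha,\theta)$ weights, except that $\theta$ is subtracted at the fullest table. It involves no integral and no latent variable. If the data are i.i.d.\ from any distribution with a unique heaviest atom, then $(n_1-n_2)/n$ has a positive limit, so the error \eqref{expo} decays exponentially in $n$, almost surely. Conditioning on $G$ shows that the same is true for data from the model itself.

\section{Appendix: Proofs}

We begin with the standard Poisson calculation behind Section~\ref{post} (compare \citealp{Pitman,JLP,GMS}). Given the points, $V$ has density $T^nv^{n-1}e^{-vT}/\Gamma(n)$. A specified assignment of the observations to points $s_1,\ldots,s_k$ has probability $T^{-n}\prod_is_i^{n_i}$. Multiply these, sum over distinct points using the multivariate Mecke formula \citep[Thm.~4.4]{LP}, and integrate out $\Gamma_r$. The probability of a specified partition with block sizes $\bfn$, jointly with $V\in\rmd v$, $\tilde J_i\in\rmd s_i$ and all unobserved points being at most $x$, is then
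\begin{equation}\label{mecke}
\frac{r^{[k]}v^{n-1}\,\rmd v}{\Gamma(n)\psi_x(v)^{r+k}}\prod_{i=1}^ks_i^{n_i}e^{-vs_i}\rho(\rmd s_i),
\qquad
\psi_x(v)=1+\int\big(1-e^{-vs}\one_{\{s\le x\}}\big)\rho(\rmd s).
\end{equation}
Here $x\in(0,\infty]$ may depend on $s_1,\ldots,s_k$. The choice $x=\infty$ gives \eqref{g} and the posterior law of $(V,\tilde J_1,\ldots,\tilde J_k)$. The weights \eqref{weights} are the ratios $p(\bfn,1)/p(\bfn)$ and $p(\ldots,n_i+1,\ldots)/p(\bfn)$.

We also use the usual gamma concentration bounds \citep[Sect.~2.4]{BLM}. Let $S=\sum_{i\in I}\epsilon_i(\gamma_i-a_i)$ with $\epsilon_i=\pm1$, and let $A=\sum_{i\in I}a_i$. For $0<\lambda<1$ and $y\ge0$,
\begin{equation}\label{subgamma}
\log\EE^0e^{\lambda S}\le\frac{A\lambda^2}{2(1-\lambda)},\qquad
\PP^0(S\ge y)\le\exp\Big(-\frac{y^2}{2(A+y)}\Big).
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and $r$ and may change from line to line.

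\begin{proof}[Proof of Theorem \ref{dom}]
Multiplying all points by a constant changes $\zeta$, but it leaves $G$, $|\nu|$, the $\gamma_i$ and $\psi(V)/(\zeta V^\alpha)$ unchanged. So take $\zeta=1$. Then $\rho=h\rho_\alpha$ and $\nu=(1-h)\rho_\alpha$, with $0\le h\le1$. Define
\[
b(t)=1-|\nu|+\int e^{-s/t}\nu(\rmd s),\qquad B(t)=t^\alpha b(t),\qquad H_j(t)=\EE h(t\Gamma_{j-\alpha}).
\]
The function $b$ is continuous and nondecreasing, with values in $(0,1]$. Hence $B$ increases continuously from $0$ to $\infty$. Since $\int(1-e^{-vs})\rho_\alpha(\rmd s)=v^\alpha$,
\begin{equation}\label{psiB}
t^\alpha\psi(1/t)=1+B(t),
\end{equation}
which proves the first assertion. A change of variable gives
\begin{equation}\label{H}
1-H_j(t)=\frac{\Gamma(1-\alpha)}{\alpha\Gamma(j-\alpha)}\,t^\alpha\int(s/t)^je^{-s/t}\nu(\rmd s).
\end{equation}

Put $\tau=1/V$. In \eqref{mecke} take $x=\infty$ and substitute $v=1/t$ and $s_i=tx_i$. This shows that the law of $(\tau,\gamma_1,\ldots,\gamma_k)$ under $\Pn$ is
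\begin{equation}\label{joint}
\frac1Z\,t^{\theta-1}(1+B(t))^{-(r+k)}\prod_{i=1}^kh(tx_i)\;\rmd t\;\PP^0(\rmd x_1,\ldots,\rmd x_k),
\end{equation}
where
\begin{equation}\label{Z}
Z=\int_0^\infty t^{\theta-1}(1+B(t))^{-(r+k)}\prod_{i=1}^kH_{n_i}(t)\,\rmd t .
\end{equation}
As $h\le1$, the left side of \eqref{dom0} is at most $(Z'/Z)\,\EE^0F$, where
\[
Z'=\int_0^\infty t^{\theta-1}(1+B(t))^{-(r+k/2)}\rmd t .
\]
Define $t_k$ by $B(t_k)=1/k$. It suffices to show that $Z'\le Ct_k^\theta$ and $Z\ge c(t_k/m)^\theta$.

For $t\ge t_k$, monotonicity of $b$ gives $B(t)\ge(t/t_k)^\alpha/k$. Splitting the integral at $t_k$ and evaluating a beta integral, we obtain
\[
Z'\le\frac{t_k^\theta}{\theta}+\frac{t_k^\theta k^r}{\alpha}\,\frac{\Gamma(r)\Gamma(k/2)}{\Gamma(r+k/2)}\le Ct_k^\theta .
\]

For the lower bound on $Z$ we average $1-H_j$ over $\log t$, which avoids any smoothness assumption on $h$. Let
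\[
\varepsilon=\Big(\frac{\alpha}{4\Gamma(1-\alpha)}\Big)^{1/\alpha}\le\frac14,\qquad u=\frac{\varepsilon t_k}{m}.
\]
For $j\le m$, the exponential Markov inequality with parameter $\varepsilon/m$ gives
\[
\frac1{\Gamma(j)}\int_0^u(s/t)^je^{-s/t}\frac{\rmd t}{t}=\PP(\Gamma_j>s/u)
\le(1-\varepsilon/m)^{-j}e^{-s/t_k}\le2e^{-s/t_k}.
\]
Also $\Gamma(j)/\Gamma(j-\alpha)=\EE\,\Gamma_{j-\alpha}^\alpha\le m^\alpha$, by Jensen's inequality. So \eqref{H} yields
\[
\int_0^u(1-H_j(t))\frac{\rmd t}{t}\le\frac{2\Gamma(1-\alpha)}{\alpha}(mu)^\alpha b(t_k)=\frac{B(t_k)}2=\frac1{2k}.
\]
Since $\prod_iH_{n_i}\ge1-\sum_i(1-H_{n_i})$, it follows that $\int_{u/e}^u\prod_iH_{n_i}(t)\,\rmd t/t\ge1/2$. On this range $(1+B(t))^{r+k}\le(1+1/k)^{r+k}\le e^{r+1}$. Therefore $Z\ge\frac12e^{-r-1}(u/e)^\theta=c(t_k/m)^\theta$.
\end{proof}

The necessity part of Theorem \ref{main} needs a lemma that holds for every $\rho$ satisfying \eqref{cond}. Put
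\[
q_j(v)=\frac{v^j\pi_j(v)}{j!\,\psi(v)}>0,\qquad j\ge1 .
\]
With $D=v\,\rmd/\rmd v$, summation and differentiation give
\begin{equation}\label{q}
\sum_{j\ge1}q_j=1-\frac1\psi,\qquad Dq_j=(j-q_1)q_j-(j+1)q_{j+1}.
\end{equation}
By \eqref{g}, the law of $V$ under $\Pn$ is proportional to $\psi(v)^{-r}\prod_iq_{n_i}(v)\,\rmd v/v$. By \eqref{weights},
\begin{equation}\label{w0}
nw_0=(r+k)\,\En q_1(V).
\end{equation}

\begin{lemma}\label{laplace}
Fix $\ell\ge2$ and $0<\varepsilon\le1$. Consider samples made of $M$ singletons and $k-M$ blocks of size $\ell$, where $k\to\infty$ and $M/k\to\varepsilon$. If $\varepsilon=1$, take $M=k$. Let $\Phi=q_1^\varepsilon q_\ell^{1-\varepsilon}$. Then $\Phi(V)\to\Phi^*:=\sup_{v>0}\Phi(v)$ in $\Pn$-probability.
\end{lemma}

\begin{proof}
The law of $V$ is proportional to $\Phi_k(v)^{k-1}\Lambda(\rmd v)$, where
\[
\Phi_k=q_1^{(M-1)/(k-1)}q_\ell^{(k-M)/(k-1)},\qquad \Lambda(\rmd v)=\psi'(v)\psi(v)^{-r-1}\rmd v .
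\]
The measure $\Lambda$ has total mass $1/r$ and charges every nonempty open set. Since $0<q_j<1$, we have $\Phi_k\to\Phi$ uniformly. For $0<\eta<\Phi^*/4$ and large $k$, therefore,
\[
\Pn\big(\Phi(V)\le\Phi^*-4\eta\big)\le
\frac{(\Phi^*-3\eta)^{k-1}}{r\,(\Phi^*-2\eta)^{k-1}\Lambda\{\Phi>\Phi^*-\eta\}}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $G_0$ is nonatomic, $\Delta_n^{\rm new}\le\Delta_n$. So (a) implies (b).

\medskip\noindent\emph{(b) implies (c).}
Let $n\to\infty$ along a subsequence on which $\Delta_n^{\rm new}\to0$. Define $\sigma_1=\alpha$ and $\sigma_{j+1}=\sigma_j(j-\alpha)/(j+1)$. We first prove by induction that
\begin{equation}\label{sib}
q_j(v)\le\sigma_j\qquad\text{for all }j\ge1\text{ and }v>0 .
\end{equation}
For the sample of $n$ singletons, Lemma \ref{laplace} and \eqref{w0} give $w_0\to\sup_vq_1(v)$. Hence $\sup_vq_1(v)=\alpha$. This proves \eqref{sib} for $j=1$, and shows that $\alpha>0$.

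Suppose that \eqref{sib} holds for all $j<\ell$, and fix $0<\varepsilon<1$. Take the sample of size $n$ with
$\lfloor(1-\varepsilon)n/(\varepsilon+\ell(1-\varepsilon))\rfloor$
blocks of size $\ell$, all other blocks being singletons. Lemma \ref{laplace} applies, and $k\ge n/\ell$. From \eqref{w0} and $\Delta_n^{\rm new}\to0$ we get $\En q_1(V)\to\alpha$. As $q_1\le\alpha$, it follows that $q_1(V)\to\sigma_1$ in probability.

By \eqref{q}, each $D^2q_j$ is a polynomial in $q_1,\ldots,q_{j+2}$, so $|D^2q_j|\le K_j$ for a constant $K_j$. A nonnegative function $f$ on $\mathbb R$ with $|f''|\le K$ satisfies the classical inequality $(f')^2\le2Kf$, because $0\le f(x)+yf'(x)+Ky^2/2$ for all $y$. Applying this to $f(x)=\sigma_j-q_j(e^x)$ gives
\[
(Dq_j)^2\le2K_j(\sigma_j-q_j),\qquad j<\ell .
\]
Thus, if $j<\ell$ and $q_j(V)\to\sigma_j$ in probability, then $(Dq_j)(V)\to0$, and \eqref{q} gives $q_{j+1}(V)\to\sigma_{j+1}$. After $\ell-1$ steps we reach $q_\ell(V)\to\sigma_\ell$. Lemma \ref{laplace} now shows that
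\[
q_1(v)^\varepsilon q_\ell(v)^{1-\varepsilon}\le\Phi^*=\alpha^\varepsilon\sigma_\ell^{1-\varepsilon},\qquad v>0 .
\]
Letting $\varepsilon\downarrow0$ completes the induction.

Since $0<q_2\le\sigma_2=\alpha(1-\alpha)/2$, we have $\alpha<1$. So $\sigma_j=\alpha\Gamma(j-\alpha)/(j!\,\Gamma(1-\alpha))$ is the Sibuya distribution, with generating function $1-(1-z)^\alpha$. In particular $\sum_j\sigma_j=1$. By \eqref{q} and \eqref{sib},
\[
0\le\alpha-q_1\le\sum_{j\ge1}(\sigma_j-q_j)=\frac1\psi .
\]
This says that $0\le\alpha\psi(v)-v\psi'(v)\le1$, or equivalently $-v^{-\alpha-1}\le(v^{-\alpha}\psi(v))'\le0$. Hence $v^{-\alpha}\psi(v)$ decreases to a limit $\zeta\ge0$, and
\begin{equation}\label{psibd}
0\le\psi(v)-\zeta v^\alpha\le1/\alpha .
\end{equation}
The function $\psi$ is unbounded by \eqref{cond}, so $\zeta>0$.

Let $f\ge0$ be continuous with compact support in $(0,\infty)$, put $f(0)=0$, and let $N_y$ be Poisson with mean $y$. By \eqref{sib},
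\begin{align*}
\int\EE f(N_{vs}/v)\,\rho(\rmd s)&=\psi(v)\sum_{j\ge1}f(j/v)q_j(v)\\
&\le\psi(v)\sum_{j\ge1}f(j/v)\sigma_j
=\frac{\psi(v)}{v^\alpha}\int\EE f(N_{vs}/v)\,\rho_\alpha(\rmd s).
\end{align*}
As $v\to\infty$, $\EE f(N_{vs}/v)\to f(s)$. The function $f(s)$ is bounded by a multiple of $1\wedge s$, and by concavity the same bound holds for $\EE f(N_{vs}/v)$. Dominated convergence gives $\int f\,\rmd\rho\le\zeta\int f\,\rmd\rho_\alpha$. Thus $\nu=\zeta\rho_\alpha-\rho$ is a nonnegative measure. By \eqref{psibd},
\[
\int(1-e^{-vs})\nu(\rmd s)=\zeta v^\alpha-\psi(v)+1\le1 .
\]
Letting $v\to\infty$ gives $|\nu|\le1$, which proves (c).

\medskip\noindent\emph{(c) implies the bounds, and hence (a).}
Take $\zeta=1$ and keep the notation of the proof of Theorem \ref{dom}. Put
\[
L=\log(C_1m^\theta),\qquad d_0=nw_0-\alpha k,\qquad d_i=nw_i-a_i=\En(\gamma_i-a_i),\quad 1\le i\le k .
\]
Then
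\begin{equation}\label{d}
\sum_{i=0}^kd_i=0,\qquad\|\Pi_\bfX-U_\bfX\|=\frac1{2n}\sum_{i=0}^k|d_i| .
\end{equation}
We have $q_1(1/t)=\alpha H_1(t)/(1+B(t))$. So \eqref{w0} and \eqref{H} give
\begin{equation}\label{d0}
d_0=\theta-(r+k)\En\chi(\tau),\qquad
\chi(t)=\frac{\alpha B(t)+t^\alpha\int(s/t)e^{-s/t}\nu(\rmd s)}{1+B(t)}\ge0 .
\end{equation}
This proves the upper bound in \eqref{new}.

For the lower bound let $A=1+\log k$. Then $ye^{-y}\le Ae^{-y}+Ae^{-A}$ for all $y\ge0$. Also $t^\alpha/(1+B(t))=1/\psi(1/t)\le1$. Hence
\[
\chi(t)\le(\alpha+A)\frac{B(t)}{1+B(t)}+Ae^{-A}\le2A\log(1+B(t))+\frac Ak .
\]
Theorem \ref{dom} with $F=1$, together with \eqref{psiB} and Jensen's inequality, gives $\En\log(1+B(\tau))\le2L/k$. Therefore
\[
(r+k)\En\chi(\tau)\le(r+1)A(4L+1)\le C\log(2k)\log(2m),
\]
which completes the proof of \eqref{new}.

Next choose signs $\epsilon_i$ with $\epsilon_id_i=|d_i|$, and let $S=\sum_{i=1}^k\epsilon_i(\gamma_i-a_i)$. By Jensen's inequality, Theorem \ref{dom} and \eqref{subgamma},
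\[
\lambda\sum_{i=1}^k|d_i|=\lambda\En S\le\log\En e^{\lambda S}\le L+\frac{n\lambda^2}{2(1-\lambda)},\qquad0<\lambda<1 .
\]
The choice $\lambda/(1-\lambda)=\sqrt{2L/n}$ gives $\sum_{i=1}^k|d_i|\le\sqrt{2nL}+L$. With \eqref{d} and \eqref{new}, this proves \eqref{tv}. Since $k,m\le n$, (a) follows.

Finally, suppose that $h$ is nonincreasing. A nonincreasing function of a random variable has nonpositive covariance with that variable. So \eqref{joint} gives
\[
\En(\gamma_i\mid\tau=t)=\frac{\EE^0[\gamma_ih(t\gamma_i)]}{\EE^0h(t\gamma_i)}\le a_i .
\]
Thus $d_i\le0$ for $i\ge1$. By \eqref{d}, $\|\Pi_\bfX-U_\bfX\|=d_0/n\le\theta/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The upper bounds follow from \eqref{tv} and \eqref{new}. Both examples have $\zeta=1$ and use the sparse set
\[
\mathcal N=\{10,\;2^{10},\;2^{2^{10}},\ldots\}.
\]
All estimates are for large members of $\mathcal N$.

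\medskip\noindent(i) We choose $\rho$ so that the posterior treats two nearly equal frequencies as equal. For $n\in\mathcal N$ put $\eta_n=n^{-1/2}$ and $p_n=\eta_n\log n$, and let
\[
E_n=\{s\in[n,8n]:\ {\rm dist}(\log s,\,p_n\mathbb Z)\le\eta_n\},\qquad
E=(0,1]\cup\bigcup_{n\in\mathcal N}E_n .
\]
Take $h=\one_E$. The deleted mass is at most $\rho_\alpha(1,\infty)=1/\Gamma(1-\alpha)<1$, so $\rho=h\rho_\alpha\in\calS_\alpha$.

Fix $0<\beta<1$. For $n\in\mathcal N$ take $k=2$, with
\[
n_1+n_2=n,\qquad n_1-n_2\sim\beta\sqrt{2\theta n\log n}.
\]
By \eqref{joint}, the posterior law of $(\gamma_1,\gamma_2)$ has density $R/Z$ with respect to $\PP^0$, where $Z=\EE^0R$ and
\[
R=\int_0^\infty\phi(t)\one_E(t\gamma_1)\one_E(t\gamma_2)\,\rmd t,\qquad
\phi(t)=t^{\theta-1}(1+B(t))^{-r-2}.
\]
We have $\max(1,t^\alpha)\le1+B(t)\le1+t^\alpha$. Hence $\phi(t)\le\min(t^{\theta-1},t^{-1-2\alpha})$, and $\phi\ge c$ on $[2,16]$. Let
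\[
W=\log(\gamma_1/\gamma_2),\qquad
\Omega=\big\{|\gamma_i-n/2|\le\tfrac1{10}\sqrt n\log n,\ i=1,2\big\}.
\]
By \eqref{subgamma}, $\PP^0(\Omega^c)\le e^{-c\log^2n}$. On $\Omega$ we have $n/4\le\gamma_i\le n$ and $|W|\le p_n/2$.

Consider first the event $\Omega\cap\{|W|>2\eta_n\}$. Here ${\rm dist}(W,p_n\mathbb Z)=|W|>2\eta_n$, so $t\gamma_1$ and $t\gamma_2$ cannot both lie in $E_n$. Their ratio is in $[1/2,2]$, and $E\setminus E_n\subset(0,8\log_2n]\cup[2^n,\infty)$. So if both lie in $E$, neither lies in $E_n$, and then $t\le32(\log_2n)/n$ or $t\ge2^n/n$. It follows that
\begin{equation}\label{Rsmall}
R\le n^{-\theta+o(1)}\qquad\text{on }\Omega\cap\{|W|>2\eta_n\}.
\end{equation}

Consider next $\Omega\cap\{|W|\le\eta_n/2\}$. Both $t\gamma_1$ and $t\gamma_2$ lie in $E_n$ whenever $t\gamma_1\in[2n,4n]$ and ${\rm dist}(\log(t\gamma_1),p_n\mathbb Z)\le\eta_n/2$. Such $t$ form a subset of $[2,16]$ of measure at least $c\eta_n/p_n$. So $R\ge c/\log n$ on this event.

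Under $\PP^0$, the density $f$ of $W$ is proportional to $e^{a_1y}(1+e^y)^{-a_1-a_2}$. It satisfies $(\log f)''\ge-n/4$, and its mode is
\[
y_0=\log(a_1/a_2)\sim\beta\sqrt{8\theta\log n/n}.
\]
By Chebyshev's inequality for $\gamma_1$ and $\gamma_2$, we have $|W-y_0|\le C/\sqrt n$ with probability at least $1/2$. Hence $f(y_0)\ge c\sqrt n$, and so $f(y)\ge c\sqrt n\,e^{-n(y-y_0)^2/8}$. This gives $\PP^0(|W|\le\eta_n/2)\ge n^{-\beta^2\theta+o(1)}$, and therefore $Z\ge n^{-\beta^2\theta+o(1)}$. Combining this with \eqref{Rsmall},
\[
\Pn\big(\Omega\cap\{|W|>2\eta_n\}\big)\le n^{-(1-\beta^2)\theta+o(1)}.
\]

Now $|\gamma_1-\gamma_2|\le\sqrt n\log n$ on $\Omega$, and $|\gamma_1-\gamma_2|\le2\sqrt n$ on $\Omega\cap\{|W|\le2\eta_n\}$. Theorem \ref{dom} and the Cauchy-Schwarz inequality give $\En[(\gamma_1+\gamma_2)\one_{\Omega^c}]\le Cn^{\theta+1}e^{-c\log^2n}$. Altogether $\En|\gamma_1-\gamma_2|=O(\sqrt n)$. By \eqref{d},
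\[
\Delta_n\ge\frac{|d_1-d_2|}{2n}\ge\frac{n_1-n_2-O(\sqrt n)}{2n}\sim\beta\sqrt{\frac{\theta\log n}{2n}}.
\]
The measure $\rho$ does not depend on $\beta$, so we may let $\beta\uparrow1$.

\medskip\noindent(ii) Let $\nu$ be the restriction of $\rho_\alpha$ to
\[
[s_0,1]\cup\bigcup_{N\in\mathcal N}[N^{2/3},N],
\]
where $s_0\in(0,1)$ is chosen to make $|\nu|=1$. This is possible because $\rho_\alpha(1,\infty)<1$. Take $\rho=\rho_\alpha-\nu$. The density of $\nu$ is bounded, vanishes below $s_0$, and is bounded away from $0$ on $[s_0,1]$. Hence
\begin{equation}\label{Basymp}
c\,t^{1+\alpha}e^{-s_0/t}\le B(t)\le C\,t^{1+\alpha}e^{-s_0/t},\qquad0<t\le1 .
\end{equation}
Since $|\nu|=1$, \eqref{d0} also gives
\begin{equation}\label{chi}
\chi(t)\ge\frac{s_0}{t}\,\frac{B(t)}{1+B(t)} .
\end{equation}

For $N\in\mathcal N$ let $j=\lfloor\sqrt N\rfloor$, $k=j+1$ and $\kappa=1/\log N$. Define $t_*$ by $kB(t_*)=(\theta/6)\log N$. By \eqref{Basymp}, $t_*\sim2s_0\kappa$. Take a sample with $j$ blocks of size $j$ and one block of size $m=\lceil(1+2\kappa)N/t_*\rceil$. Then $m$ and $n$ are of order $N\log N$. By \eqref{subgamma},
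\begin{equation}\label{conc}
\PP\Big(\Big|\frac{\Gamma_{m-\alpha}}m-1\Big|>\frac\kappa4\Big)
+\PP\Big(\Big|\frac{\Gamma_{j-\alpha}}j-1\Big|>\frac12\Big)\le e^{-c\sqrt N}.
\end{equation}
Note that $h=0$ on $[N^{2/3},N]$, while $h=1$ on $(\log_2N,N^{2/3})$ and on $(N,2^{2N/3})$.

For $(1-\kappa)t_*\le t\le t_*$ we have $(1+\kappa/2)N\le mt\le2N$, and $jt$ is of order $\sqrt N/\log N$. So \eqref{conc} gives $H_m(t)H_j(t)^j\ge1/2$. By \eqref{Z},
\[
Z\ge c\kappa t_*^\theta e^{-(r+k)B(t_*)}=N^{-\theta/6+o(1)} .
\]
For $N^{-1/3}\le t\le(1-3\kappa)t_*$ we have $2N^{2/3}\le mt\le(1-\kappa)N$, so $H_m(t)\le e^{-c\sqrt N}$. The range $t\le N^{-1/3}$ contributes at most $N^{-\theta/3}/\theta$ to \eqref{Z}. Consequently $\Pn(\tau\ge(1-3\kappa)t_*)\to1$. As $\kappa/t_*$ is bounded, \eqref{Basymp} shows that $B(\tau)\ge cB(t_*)$ on this event.

In the other direction, Theorem \ref{dom} and Markov's inequality show that $(1+B(\tau))^{k/2}\le C_1m^\theta N$ with probability at least $1-1/N$. On that event $B(\tau)\le C(\log N)/k$, and so $\tau\le C/\log N$ by \eqref{Basymp}.

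By \eqref{chi}, therefore, $\chi(\tau)\ge c(\log^2N)/k$ with probability tending to $1$. Since $\chi\ge0$, \eqref{d0} gives $d_0\le\theta-c\log^2N$. As $\log n\sim\log N$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{trim}]
Let $Q_i=\Pn(\xi_{\max}=Y_i)$ and $Q_0=1-\sum_{i=1}^kQ_i$. The locations of the unobserved atoms remain i.i.d.\ from $G_0$ and independent of the weights. Hence
\[
\PP(\xi_{\max}\in\cdot\mid\bfX)=Q_0G_0+\sum_{i=1}^kQ_i\delta_{Y_i}.
\]
For $\rho=\rho_R$, integration by parts gives
\[
v\pi_{j+1}(v)=(j-\alpha)\pi_j(v)-\alpha e^{-v}\quad(j\ge1),\qquad
v\pi_1(v)=\alpha\psi(v)-\alpha e^{-v}.
\]
Substituting in \eqref{weights}, we get
\begin{equation}\label{parts}
nw_i=n_i-\alpha-\alpha\En\frac{e^{-V}}{\pi_{n_i}(V)},\qquad
nw_0=(\theta+k\alpha)\Big(1-\En\frac{e^{-V}}{\psi(V)}\Big).
\end{equation}

For $0<x\le1$ we have $1+\rho_R(x,1]=x^{-\alpha}$. Scaling then shows that
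\[
\psi_x(v)=x^{-\alpha}\psi(vx),\qquad\int_0^xs^je^{-vs}\rho_R(\rmd s)=x^{j-\alpha}\pi_j(vx).
\]
Apply \eqref{mecke} with $x=s_i$, integrating the other $s_j$ over $(0,x)$:
\[
p(\bfn)Q_i=\int_0^1\!\int_0^\infty x^{n+\theta-1}\,
\frac{r^{[k]}v^{n-1}}{\Gamma(n)\psi(vx)^{r+k}}\,\alpha e^{-vx}\prod_{j\ne i}\pi_{n_j}(vx)\,\rmd v\,\rmd x .
\]
After the substitution $u=vx$, the integral over $x$ separates as $\int_0^1x^{\theta-1}\rmd x=1/\theta$. Thus $\theta Q_i=\alpha\En[e^{-V}/\pi_{n_i}(V)]$. By \eqref{parts}, $nw_i=n_i-\alpha-\theta Q_i$. The weights add to $1$, so $nw_0=\theta+k\alpha-\theta Q_0$. This proves \eqref{exact}.

Now order the multiplicities, so that $m=n_1$. By \eqref{exact},
\[
\|\Pi_\bfX-\widehat U_\bfX\|=\frac\theta n(1-Q_1)=\frac\theta n\Big(Q_0+\sum_{i=2}^kQ_i\Big).
\]
For $i\ge2$, use Theorem \ref{dom} and then \eqref{subgamma} with $y=n_1-n_i$ and $A+y\le2n_1$. This gives
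\[
Q_i\le\Pn(\gamma_i\ge\gamma_1)\le C_1n_1^\theta\exp\Big(-\frac{(n_1-n_i)^2}{4n_1}\Big).
\]
Comparing the two expressions for $nw_0$ shows that $Q_0=(1+k/r)\En[e^{-V}/\psi(V)]$. All points are at most $1$, so $V\ge\gamma_1$. Since $\psi\ge1$, Theorem \ref{dom} gives
\[
Q_0\le(1+k/r)\En e^{-\gamma_1}\le(1+k/r)C_1n_1^\theta\,2^{\alpha-n_1}\le Ck\,n_1^\theta e^{-n_1/4}.
\]
Adding these bounds proves \eqref{expo}.
\end{proof}

\end{document}
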